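# When Does Variational Change Point Detection Leave Its Initial Grid?

Claude

*Autonomous unpublished manuscript*

**Summary.** Variational change point algorithms are often started from an equally spaced grid. We determine when they leave it, for the Normal mean-variance shift model with a growing number $d$ of parameters per segment. All iterates follow an explicit deterministic recursion, uniformly over infinitely many iterations. With $M$ cells and $N$ observations, an isolated change of Kullback–Leibler size $\mathrm{KL}$ is located if $N\cdot\mathrm{KL}$ exceeds a sharp threshold between $Md$ and $4Md$. Below that threshold it is never located, and the posterior stays concentrated at the grid points. Adding one explicit term to the update lowers the requirement to the optimal order $N\cdot\mathrm{KL}\gg\sqrt d$.

## A Preliminary

### A.1 Segmentation Methods and Known Results

**TV-HMM:** The source paper (TV-HMM, Appendices B–D) fits a time-varying hidden Markov model by variational inference, starting from a grid with more cells than regimes. Its Appendix C argues that the grid points then move to the true change points. That argument fixes the dimension and replaces the initial parameter estimates by their limits. It therefore omits the dependence between these estimates and the observations they score.

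**EM and variational methods:** Yang et al. (2017) prove local convergence of Baum–Welch for stationary hidden Markov models. Hallac et al. (2019) observe numerically that a left-to-right HMM misplaces breakpoints in multivariate Gaussian data. Berlind et al. (2025) prove localization rates for Bayesian single change models, which they combine in a variational algorithm. These results do not describe the iterates started from a grid.

**Lloyd's algorithm:** The closest result is due to Lederman et al. (2026). For $n$ points from a noisy two-component Gaussian mixture in dimension $\gtrsim n^3$, nearly every partition is a fixed point of Lloyd's algorithm. The cause is the influence of each point on its own centroid, and they suggest that EM is affected too. Hartigan-EM (2026) studies single-observation updates for EM.

**Self-influence:** The gap $d/n$ between in-sample and out-of-sample log-likelihood goes back to Akaike (1973). Removing diagonal terms is a familiar remedy in clustering (Ndaoud, 2022), covariance testing (Cai & Ma, 2013) and break dating (Wang & Shao, 2023). Our correction applies this idea to the variational update.

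**Pinning:** Dirr et al. (2011) stop a driven interface by constructing barriers from rare features of a random medium. We borrow that strategy.

### A.2 The Question

We ask whether the variational algorithm ever forgets its grid. Here $d$ may grow arbitrarily slowly, so the self-influence of a single observation vanishes and the initial segmentation is not a fixed point. Each iteration moves a boundary on the scale $N/d$. After order $d$ iterations, such moves could add up to a whole cell.

Neither a fixed point argument nor a limit theorem for finitely many iterations therefore answers the question. We show that the noise in the data stops these moves from accumulating.

## B Normal Mean-Variance Shift Model

We observe $y_1,\dots,y_N\in\mathbb R^D$. A segmentation with $M$ labels is an integer vector $0=t_0\le t_1\le\dots\le t_M=N$, with segments $I_k=(t_{k-1},t_k]$. On $I_k$ the model is $\mathcal N(u_k,\Lambda_k^{-1})$, which has $d=D(D+3)/2$ parameters. As in the source paper, the transition rows are uniform and the priors are

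$$\pi(t)=\prod_{k=1}^{M-1}\frac1{N-t_{k-1}+1},\qquad u_k\sim\mathcal N(0,\beta^{-1}\mathbf I),\qquad \Lambda_k\sim\mathcal W(\nu_0,V_0).$$

The variational family is $Q(t)\prod_kQ(u_k)Q(\Lambda_k)$. One iteration maps a law $Q$ on segmentations to a law $Q'$ in three steps.

1. Compute $\gamma_k(i)=Q(i\in I_k)$ and $n_k=\sum_i\gamma_k(i)$. Delete the labels with $n_k<\rho N$ and renumber the others. This is our convention for discarding emptied segments.

2. Let $\bar\Lambda_k$ be the current mean of $\Lambda_k$. Set $Q(u_k)=\mathcal N(m_k,L_k^{-1})$ and $Q(\Lambda_k)=\mathcal W(\nu_k,V_k)$, where
$$L_k=\beta\mathbf I+n_k\bar\Lambda_k,\qquad m_k=L_k^{-1}\bar\Lambda_k\sum_i\gamma_k(i)y_i,\qquad \nu_k=\nu_0+n_k,$$
$$V_k^{-1}=V_0^{-1}+\sum_i\gamma_k(i)\big\{(y_i-m_k)(y_i-m_k)^\top+L_k^{-1}\big\}.$$
Then replace $\bar\Lambda_k$ by $\nu_kV_k$.

3. Put $\ell_k(i)=\mathbb E_{Q(u_k)Q(\Lambda_k)}\ln\mathcal N(y_i\mid u_k,\Lambda_k^{-1})-\ln\mathcal N(y_i\mid0,\mathbf I)$, and set
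$$Q'(t)\propto\pi(t)e^{H(t)},\qquad H(t)=\sum_k\sum_{i\in I_k}\ell_k(i).$$

The sum-product algorithm computes the last step exactly. We write $Q^0,Q^1,\dots$ for the iterates. For two segmentations with the same labels,

$$H(t)-H(t')=\sum_{k<M}\Big(\sum_{i\le t_k}-\sum_{i\le t'_k}\Big)\{\ell_k(i)-\ell_{k+1}(i)\}.\tag1$$

## C The Limiting Recursion and Proof of Theorem 1

Let $\mathcal H$ be the $d$-dimensional space of pairs consisting of a vector and a symmetric matrix, with inner product $\langle\eta,\eta'\rangle=\eta_1^\top\eta_1'+\frac12\operatorname{Tr}(\eta_2\eta_2')$. Put

$$X_i=(y_i,\;y_iy_i^\top-\mathbf I),\qquad \varepsilon=\sqrt{d/N},\qquad w=\lfloor N/d\rfloor.$$

A *partition* is a vector $0=g_0<g_1<\dots<g_M=1$, with cells $G_k=(g_{k-1},g_k]$. We write $\hat s=\lfloor Ns\rfloor$ for any vector $s$, and $\hat G_k=(\hat g_{k-1},\hat g_k]$. Our assumptions are as follows.

**A1:** The $y_i$ are independent and Gaussian, with $\mathbb EX_i=\varepsilon f_i$ and $f_i=f(i/N)$. Here $f:(0,1]\to\mathbb R^p$ is a fixed left-continuous step function with jumps $\Delta_j$ at $\tau_1<\dots<\tau_K$, where $K\ge0$. The space $\mathbb R^p$ is embedded in $\mathcal H$ by a linear isometry, which may depend on $N$.

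**A2:** $D\to\infty$ and $D^4/N\to0$.

**A3:** $Q^0$ is the point mass at $\hat g^0$ for a fixed partition $g^0$, and initially $\bar\Lambda_k\succeq\mathbf I/2$. Let $\mathcal L$ consist of the coordinates of $g^0$ and the $\tau_j$. The constant $\rho>0$ is smaller than $M^{-2}$ and than every gap of $\mathcal L$.

**A4:** $\beta$, $\nu_0$ and $\|V_0^{-1}\|_{\rm op}$ are $O(D)$. This includes the choices in the source paper.

Under A1, a change may affect the mean, the covariance or both. Its Kullback–Leibler size is $\mathrm{KL}_j\sim\varepsilon^2\|\Delta_j\|^2/2$.

For a partition $g$, let $f_k^g$ be the average of $f$ over $G_k$. For $0=s_0\le\dots\le s_M=1$, define

$$\mathcal C_g(s)=\sum_k\int_{s_{k-1}}^{s_k}\chi_k(z)\,dz,\qquad \chi_k(z)=\tfrac12\|f(z)-f_k^g\|^2+\frac{\mathbf 1\{z\notin G_k\}}{|G_k|}.$$

The first term of $\chi_k$ measures fit. The second is a toll for taking observations on which segment $k$ was not trained.

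Let $s^{r+1}$ minimize $\mathcal C_{g^r}$, and obtain $g^{r+1}$ from $s^{r+1}$ by dropping empty cells. We say there are *no ties* if each of these minimizers is unique. A partition $g$ is *locked* if it is the unique minimizer of $\mathcal C_g$.

**Theorem 1.** *Assume A1–A4 and no ties. Then $g^r$ reaches a locked partition after finitely many steps. With probability tending to one, $Q^r$ and $s^r$ have the same number of labels for every $r\ge1$, and*

$$\sup_{r\ge1}\;\mathbb E_{Q^r}\|t-Ns^r\|_1=\mathcal O_p(N/d).$$

Below, $M$ denotes the current number of labels and $C$ denotes a constant independent of $N$. We first record two deterministic facts.

**1) The cost.** Let $g$ have coordinates in $\mathcal L$. Cut the simplex of vectors $s$ along the hyperplanes $s_k=l$, $l\in\mathcal L$. The cost $\mathcal C_g$ is affine on each piece, and the *vertices* of the pieces are the vectors with all coordinates in $\mathcal L$. Hence $s$ is the unique minimizer if and only if it is a vertex with strictly smaller cost than every other vertex. In that case, for some $c>0$,

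$$\mathcal C_g(s')-\mathcal C_g(s)\ge4c\,\|s'-s\|_1\quad\text{for all }s'.\tag2$$

Indeed, (2) holds at the vertices for small $c$, and it extends to each piece by convexity of the norm.

**2) The prior.** Fix $s$, and let $j$ count the indices $1\le k<M$ with $s_{k-1}<1$. Then

$$\pi(\|t-\hat s\|_\infty\le z)\asymp(z/N)^j,\qquad 2M\le z\le N.\tag3$$

It suffices to check this for small $z/N$. There are then $\asymp z^j$ admissible ordered values of $(t_1,\dots,t_j)$, each with probability $\asymp N^{-j}$. The remaining coordinates satisfy the constraint automatically.

### C.1 Uniform Expansion of the Update

Put $\xi_i=X_i-\mathbb EX_i$, and let $P$ be the projection onto $\mathbb R^p$. For integer intervals, define

$$S_J=\sum_{i\in J}\xi_i,\qquad\Psi(J,J')=\langle S_J,S_{J'}\rangle-d\,|J\cap J'|,\qquad[J]=(1+|J|/w)^{3/4}.$$

An interval $(a,b]$ is *anchored* if $a$ or $b$ equals $\lfloor Nl\rfloor$ for some $l\in\mathcal L$.

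**Lemma 1.** *There is a random variable $Y\ge1$ with $Y=\mathcal O_p(1)$ such that, for all intervals $I,I'$ and all anchored intervals $J,J'$:*

- *(a) $|\Psi(I,I')|\le YN\sqrt d$ and $\|PS_I\|\le Y\sqrt N$;*
- *(b) $|\Psi(I,J)|\le YN[J]$ and $\varepsilon\|PS_J\|\le Y[J]$;*
- *(c) $|\Psi(J,J')|\le YNd^{-1/2}[J][J']$.*

**Proof:** If $y_i\sim\mathcal N(\mu,\Sigma)$, then $\|\mu\|$ and $\|\Sigma-\mathbf I\|_F$ are $O(\varepsilon)$. Hence

$$\operatorname{Var}\langle\eta,\xi_i\rangle=(\eta_1+\eta_2\mu)^\top\Sigma(\eta_1+\eta_2\mu)+\tfrac12\operatorname{Tr}(\eta_2\Sigma\eta_2\Sigma)=(1+O(\varepsilon))\|\eta\|^2.\tag4$$

We also use Gaussian hypercontractivity: the $L^4$ norm of a polynomial of degree $q$ in Gaussian variables is at most $3^{q/2}$ times its $L^2$ norm (Janson, 1997, Chapter 5).

Fix intervals $E,E'$ of lengths at most $a,b$, where $a,b\ge d$. We claim that, with the maximum taken over subintervals,

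$$\mathbb E\max_{I\subset E,\,I'\subset E'}|\Psi(I,I')|\le C\sqrt{dab}.\tag5$$

Split $\Psi(I,I')$ into three parts.

1. *Off-diagonal terms.* By (4), the sum of $\langle\xi_i,\xi_j\rangle$ over $i\in I$, $j\in I'$, $i\ne j$ has second moment at most $Cd|I||I'|$. Its $L^4$ norm is therefore at most $C\sqrt{d|I||I'|}$. Decompose $E$ and $E'$ dyadically, so that each subinterval is a union of at most two blocks per level. The maximum over pairs of blocks at levels $l,l'$ has expectation at most $C2^{(l+l')/4}\,2^{-(l+l')/2}\sqrt{dab}$. These bounds are summable.

2. *Centered diagonal terms.* Hypercontractivity gives $\operatorname{Var}\|\xi_i\|^2\le Cd^2$. Doob's inequality bounds this part by $Cd\sqrt{\min(a,b)}\le C\sqrt{dab}$.

3. *Bias.* By (4) and A2, $|\mathbb E\|\xi_i\|^2-d|\le C\varepsilon d\le C\sqrt d$. This part is at most $C\sqrt d\min(a,b)$.

This proves (5). Since $p$ is fixed, Doob's inequality also gives $\mathbb E\max_{I\subset E}\|PS_I\|\le C\sqrt a$. Taking $a=b=N$ proves (a).

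Anchored intervals with $2^j\le1+|J|/w<2^{j+1}$ lie in one of $|\mathcal L|$ intervals of length at most $2^{j+2}w$, and $w\ge d$ for large $N$. On these classes, divide the left sides of (b) and (c) by the right sides without $Y$. The expected maxima are at most $C2^{-j/4}$ and $C2^{-(j+j')/4}$, respectively. Summing over $j,j'$ proves (b) and (c). □

From now on we work on the event $Y\le\sqrt d$, whose probability tends to one. On this event,

$$\|S_I\|^2\le2dN\ \text{ for all }I,\qquad\|S_J\|^2\le2N[J]^2\ \text{ for anchored }J.\tag6$$

Given $Q$, define

$$\bar f_k=\frac1{n_k}\sum_i\gamma_k(i)f_i,\qquad W_k(I)=\varepsilon\langle\bar f_k,S_I\rangle+\frac{\mathbb E_Q\Psi(I_k,I)}{n_k},$$

$$\phi_k(i)=\frac d{n_k}\Big\{\frac12+\frac{\sum_j\gamma_k(j)^2}{2n_k}-\gamma_k(i)\Big\}.\tag7$$

**Lemma 2.** *For large $N$, the following holds simultaneously for every $Q$, every surviving label $k$ and every current value $\bar\Lambda_k\succeq\mathbf I/2$. The updated value satisfies $\bar\Lambda_k\succeq\mathbf I/2$, and for every interval $I$,*

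$$\sum_{i\in I}\ell_k(i)=\sum_{i\in I}\Big\{\frac{\varepsilon^2}2\big(\|f_i\|^2-\|f_i-\bar f_k\|^2\big)-\phi_k(i)\Big\}+W_k(I)+O\Big(\varepsilon^2\|S_I\|+\frac{Y\sqrt d\,|I|}N\Big).$$

**Proof:** We drop the subscript $k$ on the parameters. Let

$$\bar X=(\bar y,\bar B)=n^{-1}\sum_i\gamma(i)X_i=\varepsilon\bar f+n^{-1}\mathbb E_QS_{I_k}.$$

By (6), $\|\bar X\|=O(\varepsilon)$. Since $\|L^{-1}\|_{\rm op}\le2/n$, we have $m=\bar y-\beta L^{-1}\bar y=\bar y+O(\varepsilon^2)$. The updated precision satisfies

$$\bar\Lambda^{-1}=\frac n\nu\Big\{\mathbf I+\bar B-\bar ym^\top-m\bar y^\top+mm^\top+L^{-1}+\frac{V_0^{-1}}n\Big\}=\mathbf I+\bar B+O(\varepsilon^2)$$

in Frobenius norm, because $D^{3/2}/N=O(\varepsilon^2)$. Thus $\bar\Lambda\succeq\mathbf I/2$, and $\eta=(\bar\Lambda m,\mathbf I-\bar\Lambda)$ satisfies $\eta=\bar X+O(\varepsilon^2)$. Direct calculation gives

$$\begin{aligned}\ell(i)=\langle\eta,X_i\rangle&+\tfrac12\big\{\operatorname{Tr}\eta_2+\ln|\mathbf I-\eta_2|-\eta_1^\top(\mathbf I-\eta_2)^{-1}\eta_1\big\}\\&+\tfrac12\big\{\mathbb E\ln|\Lambda|-\ln|\bar\Lambda|-\operatorname{Tr}(\bar\Lambda L^{-1})\big\}.\end{aligned}$$

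The first brace is $-\|\eta\|^2+O(\varepsilon^3)$. In the second, the trace is $O(D/N)$. The digamma expansion $\psi(z)=\ln z-1/(2z)+O(z^{-2})$ gives

$$\mathbb E\ln|\Lambda|-\ln|\bar\Lambda|=\sum_{j=1}^D\Big\{\psi\Big(\frac{\nu+1-j}2\Big)-\ln\frac\nu2\Big\}=-\frac{D(D+1)}{2\nu}+O\Big(\frac{D^3}{N^2}\Big)=-\frac dn+O\Big(\frac DN\Big).$$

Both $\varepsilon^3$ and $D/N$ are $O(\sqrt d/N)$. Therefore

$$\ell(i)=\langle\eta,X_i\rangle-\tfrac12\|\bar X\|^2-\frac d{2n}+O(\sqrt d/N).\tag8$$

Replacing $\eta$ by $\bar X$ changes the sum over $I$ by $O(\varepsilon^2\|S_I\|+\varepsilon^3|I|)$. Finally, the definition of $\Psi$ and Lemma 1(a) give

$$\langle\bar X,S_I\rangle=W_k(I)+\frac dn\sum_{i\in I}\gamma(i),\qquad\langle\bar X,\varepsilon f_i\rangle=\varepsilon^2\langle\bar f,f_i\rangle+O(Y\sqrt d/N),$$

$$\|\bar X\|^2=\varepsilon^2\|\bar f\|^2+\frac d{n^2}\sum_j\gamma(j)^2+O(Y\sqrt d/N).$$

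Substituting these into (8) proves the lemma. □

In particular, $\bar\Lambda_k\succeq\mathbf I/2$ at every iteration. Each $\mathcal O_p$ or $o_p$ term in the expansions below is bounded by a single random variable that does not depend on $Q$, $\bar\Lambda_k$, the interval or $t$. The expansions therefore apply to data-dependent iterates, with no union bound over iterations.

Let $g$ be a partition with coordinates in $\mathcal L$. Call $Q$ *$A$-close to $g$* if $\mathbb E_Q\|t-\hat s\|_1\le Aw$ for some $s$ whose nonempty cells are those of $g$. For fixed $A$ and large $N$, the surviving labels are then exactly the cells of $g$. Define

$$W_k^g(J)=\varepsilon\langle f_k^g,S_J\rangle+\frac{\Psi(\hat G_k,J)}{N|G_k|}.$$

This noise term does not depend on $Q$. By Lemma 1(b), $|W_k^g(J)|\le CY[J]$ for anchored $J$.

**Lemma 3.** *Fix $A$. Uniformly over $Q$ that are $A$-close to $g$, and over anchored $J$,*

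$$\sum_{i\in J}\ell_k(i)=\frac1w\sum_{i\in J}\Big\{\frac{\|f_i\|^2}2-\chi_k(i/N)+\frac{\gamma_k(i)-\mathbf 1_{\hat G_k}(i)}{|G_k|}\Big\}+W_k^g(J)+o_p(1)\Big(1+\frac{|J|}w\Big).$$

**Proof:** Closeness gives $\sum_i|\gamma_k(i)-\mathbf 1_{\hat G_k}(i)|\le Aw$. Hence $n_k/N$ and $\sum_i\gamma_k(i)^2/N$ both equal $|G_k|+O(1/d)$, and $\bar f_k=f_k^g+O(1/d)$. Since $\varepsilon^2w\to1$, the first sum on the right in Lemma 2 has the stated form. By (6), the remainder in that lemma is $O(dN^{-1/2}[J]+Yd^{-1/2}|J|/w)$, which is small enough by A2.

It remains to compare $W_k$ with $W_k^g$. The function $\mathbf 1_{I_k}-\mathbf 1_{\hat G_k}$ is a signed sum of the indicators of two anchored intervals, whose expected lengths are at most $Aw$. Since $\Psi$ is bilinear in indicators, Lemma 1(c) gives

$$|\mathbb E_Q\Psi(I_k,J)-\Psi(\hat G_k,J)|\le2(1+A)YNd^{-1/2}[J].$$

Together with Lemma 1(b), this shows that $|W_k(J)-W_k^g(J)|\le CYd^{-1/2}[J]$. □

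**Lemma 4.** *Fix $A$ and a vertex $s$, and put $x=(t-\hat s)/w$. Uniformly over $t$ and over $Q$ that are $A$-close to $g$,*

$$H(t)-H(\hat s)=-d\{\mathcal C_g(t/N)-\mathcal C_g(s)\}+\mathcal O_p(1)(1+\|x\|_1)^{3/4}+o_p(1)\|x\|_1.\tag9$$

*If $s$ is the unique minimizer of $\mathcal C_g$, there is $Z=\mathcal O_p(1)$ such that, with probability tending to one, for all these $Q$ and all $z\ge0$,*

$$\mathbb E_{Q'}\big[\|x\|_\infty\,\mathbf 1\{\|x\|_\infty>z\}\big]\le Ce^{2Z-cz}.\tag{10}$$

**Proof:** Apply Lemma 3 in (1). The terms $\|f_i\|^2$ cancel, and the terms containing $\gamma_k-\mathbf 1_{\hat G_k}$ contribute $O(A)$. Replacing the sums of the step functions $\chi_k$ by integrals proves (9).

By (2) and (9), with probability tending to one,

$$H(t)-H(\hat s)\le Z-2c\|x\|_1\ \text{ for all }t,\qquad H(t)-H(\hat s)\ge-Z\ \text{ if }\|x\|_\infty\le1.\tag{11}$$

By (3), $\pi(\|x\|_\infty\le j)\le Cj^M\pi(\|x\|_\infty\le1)$ for $j\ge1$. The shell $j-1<\|x\|_\infty\le j$ therefore has $Q'$-mass at most $Cj^Me^{2Z-2c(j-1)}$. Multiplying by $j$ and summing over $j>z$ gives (10). □

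### C.2 Barriers and an Invariant Set

Lemma 4 controls any fixed number of iterations, but its bound may deteriorate at each one.

To see why the noise matters, consider one boundary of a locked partition, at a continuity point of $f$. Let $c_-,c_+>0$ be the rates at which $\mathcal C_g$ increases to its left and right. Without its noise and error terms, Lemma 3 suggests the recursion

$$\partial_x\ln q_{\rm new}=c_-(1-\Phi)-c_+\Phi,$$

where $\Phi$ is the distribution function of the current density $q$. At a fixed point, multiplying by $q$ and integrating gives $c_-=c_+$. So the noiseless recursion has no fixed point when the two rates differ. This observation is only motivation and is not used below.

For $k<M$ and each sign, let $J$ be the interval between $\hat g_k$ and $\hat g_k\pm xw$, where $xw$ is a nonnegative integer. Set

$$B_k^\pm(x)=\pm\{W_k^g(J)-W_{k+1}^g(J)\}.$$

Given $c,\Gamma>0$, an integer $R\ge2$ is a *barrier* for a function $B$ if

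$$B(x)-B(R)<1+c(x-R)\ \text{ for }x\ge R,\qquad B(x)-B(R)>\Gamma\ \text{ for }R-2\le x\le R-1.$$

**Lemma 5.** *Fix $c,\Gamma,\alpha>0$ and $R_0\ge2$. There is $R_1$ such that, for large $N$, with probability at least $1-\alpha$, every $B_k^\pm$ has a barrier in $[R_0,R_1]$.*

**Proof:** By a union bound it suffices to treat one function $B$. Fix an integer $T$, and let $J_0$ be the interval corresponding to $x=T$. By Lemma 1(c), uniformly for $x\le T$,

$$B(x)=\pm\varepsilon\langle v,S_J\rangle+o_p(1),\qquad v=f_k^g-f_{k+1}^g+\frac1{\sqrt{dN}}\Big(\frac{S_{\hat G_k\setminus J_0}}{|G_k|}-\frac{S_{\hat G_{k+1}\setminus J_0}}{|G_{k+1}|}\Big).$$

The vector $v$ is independent of the observations in $J_0$. By Lemma 1(a),

$$\|v\|^2\xrightarrow{p}\sigma^2=\|f_k^g-f_{k+1}^g\|^2+|G_k|^{-1}+|G_{k+1}|^{-1}>0.$$

Given $v$, the variables $\langle v,\xi_i\rangle$, $i\in J_0$, are independent and centered. Their variances are $(1+o(1))\|v\|^2$ and their fourth moments are at most $C\|v\|^4$. Also $\varepsilon^2w\to1$ and $w\to\infty$. By the invariance principle for triangular arrays under Lyapunov's condition, the linear interpolation of $B$ converges in law in $C[0,T]$ to a Brownian motion with variance $\sigma^2$.

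For Brownian motion, the two barrier conditions concern disjoint increments. The first has probability $1-e^{-2c/\sigma^2}>0$, and the second also has positive probability. The events "$R$ is a barrier" are successive shifts of one event in the i.i.d. sequence of unit-time increment paths. By the ergodic theorem, infinitely many of them occur almost surely. Choose $R_1$ so that one occurs in $[R_0,R_1]$ with probability above $1-\alpha/2$.

Finally, $|B(x)|\le CY(1+x)^{3/4}$. Hence for large $T$, outside an event of probability at most $\alpha/2$, the first condition holds for all $x>T$ and all $R\le R_1$. The existence of $R\in[R_0,R_1]$ satisfying both conditions on $[0,T]$ is an open event in $C[0,T]$. The portmanteau theorem completes the proof. □

For a locked $g$, put $x=(t-\hat g)/w$ and $\mathcal Q_A=\{Q:\mathbb E_Q\|x\|_1\le A\}$.

**Lemma 6.** *Let $g$ be locked, and fix $A_0,\alpha>0$. There is $A$ such that, for large $N$, with probability at least $1-\alpha$, some set $\mathcal T$ with $\mathcal Q_{A_0}\subset\mathcal T\subset\mathcal Q_A$ is mapped into itself by the iteration.*

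**Proof:** We proceed in four steps.

**1) Constants.** Take $c$ from (2), and put $\omega=2/\min_k|G_k|$ and $\theta=\min(1,c/\omega)$. Let $\delta$ be a third of the smallest gap of $\mathcal L$, and let $\mathcal B=\{\|t-\hat g\|_\infty\le\delta N\}$. On this box the coordinates are automatically ordered, and $\max_{\mathcal B}\pi/\min_{\mathcal B}\pi\le C_\pi$ for a constant $C_\pi$. Choose $\Gamma>2\omega+3$ with

$$C_\pi c^{-1}e^{2\omega+3-\Gamma}\le\theta/2.$$

Apply Lemma 5 with $R_0=\max(2,A_0/\theta)$. It gives barriers $R_k^\pm\in[R_0,R_1]$ with probability at least $1-\alpha/2$. Define

$$A=A_0+M\Big(R_1+\frac1{1-e^{-c}}\Big)+1,$$

$$\mathcal T=\big\{Q\in\mathcal Q_A:\ Q(\pm x_k>R_k^\pm)\le\theta\text{ for all }k\text{ and both signs}\big\}.$$

Markov's inequality gives $\mathcal Q_{A_0}\subset\mathcal T$. All constants are now fixed, and we let $N\to\infty$.

**2) Drift.** Let $Q\in\mathcal T$. By (1), $H(t)-H(\hat g)$ is a sum of functions of the single coordinates. Let $h(x)$ be the $k$th function evaluated at $t_k=\hat g_k+xw$, for $0\le xw\le\delta N$. Lemma 3 gives

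$$h(x)=B_k^+(x)+\frac1w\sum_{\hat g_k<i\le\hat g_k+xw}b(i)+o_p(1)(1+x),$$

$$b(i)=(\chi_{k+1}-\chi_k)(i/N)+\frac{\gamma_k(i)}{|G_k|}+\frac{1-\gamma_{k+1}(i)}{|G_{k+1}|}.$$

On this range $\chi_k-\chi_{k+1}$ is constant. It equals the right derivative of $\mathcal C_g$ in $s_k$ at $g$, so it is at least $4c$. Since $\gamma_k\le1-\gamma_{k+1}$,

$$b(i)\le-4c+\omega\{1-\gamma_{k+1}(i)\}\le\omega.$$

Moreover, $1-\gamma_{k+1}(i)=Q(t_k\ge i)+Q(t_{k+1}<i)$. The last term is $O(1/d)$ by Markov's inequality. With $R=R_k^+$, the first is at most $\theta$ when $i>\hat g_k+Rw$. Thus $b(i)\le-3c+o(1)$ beyond the barrier.

Combine these bounds with the barrier conditions. With probability tending to one, uniformly over $\mathcal T$,

$$\begin{aligned}h(x)-h(R)&\le2-c(x-R)&&\text{for }R\le x\le\delta N/w,\\ h(x)-h(R)&\ge\Gamma-2\omega-1&&\text{for }R-2\le x\le R-1.\end{aligned}\tag{12}$$

The error terms are absorbed because $R\le R_1$. The same argument applies to the left of $\hat g_k$, with the labels $k$ and $k+1$ exchanged.

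**3) Inside the box.** Conditional on $\mathcal B$, the law $Q'$ is at most $C_\pi$ times the product law proportional to $e^H$. The interval $[R-2,R-1]$ contains at least $w$ lattice points. For integers $z\ge0$, (12) therefore gives

$$Q'(\pm x_k>R_k^\pm+z\mid\mathcal B)\le\frac{C_\pi}w\sum_{j>zw}e^{2\omega+3-\Gamma-cj/w}\le\frac\theta2e^{-cz}.\tag{13}$$

Summing over $z$ yields $\mathbb E_{Q'}[\|x\|_1\mid\mathcal B]\le A-1$.

**4) Outside the box.** Apply (10) with $s=g$ and $z=\delta d$. Both $Q'(\mathcal B^c)$ and $\mathbb E_{Q'}[\|x\|_1\mathbf 1_{\mathcal B^c}]$ are $o_p(1)$, uniformly over $\mathcal Q_A$. Together with step 3, this gives $Q'\in\mathcal T$. □

**Proof of Theorem 1:** If $s^{r+1}\ne g^r$, then

$$\mathcal C_{g^{r+1}}(g^{r+1})\le\mathcal C_{g^r}(s^{r+1})<\mathcal C_{g^r}(g^r).$$

The first inequality holds because averages minimize squared error and the toll is nonnegative. Every $g^r$ has coordinates in the finite set $\mathcal L$, so some $g^{r_*}$ is locked.

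By Lemma 4 and induction, $\mathbb E_{Q^r}\|t-Ns^r\|_1=\mathcal O_p(w)$ for each $r\le r_*+1$. Given $\alpha$, choose $A_0$ so that, relative to $g^{r_*}$, we have $Q^{r_*+1}\in\mathcal Q_{A_0}$ with probability at least $1-\alpha$ for large $N$. By Lemma 6, all later iterates lie in $\mathcal Q_A$ with probability at least $1-2\alpha$. No further label is deleted on that event. □

## D Initialization Settings

### D.1 A Sharp Threshold for Any Initial Partition

Let $f=\lambda f_0$ with $\lambda\ge0$, and let $g=g^0$. Write $\mathcal C_g=\lambda^2U+F$, where $U$ is the fit term for $f_0$ and $F$ is the toll. Then $F(g)=0$ and $F(s)>0$ for $s\ne g$. Define $\lambda_c\in(0,\infty]$ by

$$\lambda_c^{-2}=\max_{\text{vertices }s\ne g}\frac{\{U(g)-U(s)\}_+}{F(s)}.$$

**Theorem 2.** *Assume A1–A4.*

1. *If $\lambda<\lambda_c$, then $\sup_r\mathbb E_{Q^r}\|t-Ng\|_1=\mathcal O_p(N/d)$. This also holds without the deletion rule. It also holds if the transition matrices are re-estimated by empirical Bayes, that is, if $\pi$ is replaced by $Q^r$ after each update.*
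2. *If $\lambda>\lambda_c$, then $Q^1(\|t-Ng\|_1\le\delta N)\xrightarrow{p}0$ for some $\delta>0$.*

**Proof:** In case 1 the partition $g$ is locked, so Lemma 6 applies from $Q^0$ and no label is ever deleted.

With empirical Bayes, $Q^{r+1}\propto\pi e^{(r+1)\bar H}$, where $\bar H$ averages the functions $H$ computed from $Q^0,\dots,Q^r$. If these laws lie in $\mathcal T$, then $\bar H$ satisfies (11) and (12), since both are preserved by averaging. The exponents in the sum in (13) are negative. So are the exponents $2Z-2c(j-1)$ for the shells meeting $\mathcal B^c$, with probability tending to one. Multiplying them by $r+1$ only improves the bounds. Hence $Q^{r+1}\in\mathcal T$ by induction.

In case 2, some vertex $s$ has $\mathcal C_g(s)<\mathcal C_g(g)$. By (9), up to an additive constant, $H(t)=-d\{\mathcal C_g(t/N)+o_p(1)\}$ uniformly in $t$. By (3), each fixed neighborhood of $s$ has prior mass bounded below. Comparing small neighborhoods of $s$ and $g$ proves the claim. □

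For pure noise, $f=0$, every partition is locked. The algorithm then reports a sharply localized change point at every initial boundary.

The same happens in large fixed dimension. For each $\alpha>0$ there are $A$ and $D_0$ such that, for every fixed $D\ge D_0$ and i.i.d. $\mathcal N(0,\mathbf I)$ data,

$$\liminf_{N\to\infty}\mathbb P\Big(\sup_r\mathbb E_{Q^r}\|t-Ng\|_1\le AN/d\Big)\ge1-\alpha.$$

Otherwise we could choose $D_j\to\infty$ and $N_j\ge D_j^5$ along which Theorem 2 fails.

### D.2 The Equally Spaced Grid

Let $g_k^0=k/M$. Suppose that every regime contains at least two full cells and that no $\tau_j$ is a grid point. Then $\tau_j$ splits its cell into fractions $a_j\ge b_j>0$, with $a_j+b_j=1$. Define the information per cell and per parameter,

$$\kappa_j=\frac{\|\Delta_j\|^2}{2M}=\lim\frac{N\cdot\mathrm{KL}_j}{Md}.$$

**Theorem 3.** *Assume A1–A4, and that no $\kappa_ja_j^2$ or $\kappa_jb_j^2$ equals $1$. Simultaneously for all $r\ge1$, and up to an error $\mathcal O_p(N/d)$ in $Q^r$-mean, the two grid points next to $\tau_j$ behave as follows.*

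| Signal | Nearer grid point | Farther grid point |
|---|---|---|
| $\kappa_j<a_j^{-2}$ | stays | stays |
| $a_j^{-2}<\kappa_j<b_j^{-2}$ | moves to $N\tau_j$ | stays |
| $\kappa_j>b_j^{-2}$ | moves to $N\tau_j$ | moves to $N\tau_j$, and the two merge |

*Every other grid point stays. In particular, at least $M-1-K$ distinct change points are reported at every iteration.*

**Proof:** By Theorem 1 it suffices to follow the deterministic recursion. Call a cell *pure* if $f$ is constant on it.

**1) The first step.** At any point, every label other than the current one costs at least $M$. On a pure cell the current label costs zero. In the cell containing $\tau_j$, it costs $M\kappa_ja_j^2$ on the part of fraction $b_j$, and $M\kappa_jb_j^2$ on the other part. On either part, the label of the adjacent pure cell costs exactly $M$.

The assignment in the table thus attains the smallest cost at every point, and every minimizer must do so almost everywhere. In particular, pure cells keep their labels. By monotonicity, a split cell can then receive only its own label or those of its two neighbors. On each part, the neighbor on the opposite side costs $M+\|\Delta_j\|^2/2>M$. The minimizer is therefore unique.

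**2) The partition $g^1$ is locked.** Each pure cell of $g^0$ borders at most one split cell. Hence every cell of $g^1$ is shorter than $2/M$, and every foreign label costs more than $M/2$.

A cell $k$ of $g^1$ that is not pure belongs to the first row of the table, so its own label costs less than $M$. Its two neighbors are pure, have length exactly $1/M$, and border no other split cell.

Compare any $s\ne g^1$ with $g^1$. Relabeling a point strictly raises its cost, except possibly when a split cell $k$ receives a label outside $\{k-1,k,k+1\}$. The total saving on that cell is then less than $(M/2)(1/M)=1/2$. By monotonicity, one of its neighbors is entirely relabeled, at a cost greater than $1/2$. Thus $\mathcal C_{g^1}(s)>\mathcal C_{g^1}(g^1)$. □

The threshold for locating the $j$th change is therefore

$$N\cdot\mathrm{KL}_j=\frac{Md}{a_j^2}\in(Md,\,4Md].$$

Its order grows linearly in $M$, so refining the grid makes an isolated change harder to find.

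The source paper initializes the parameters at the sample moments of the cells. In the first update, this only removes the term $d/(2n)$ from (8). On an equal grid that term is common to all labels up to $O(d/N^2)$, so Theorem 3 is unchanged. In the experiments of its Appendix D.3, all true change points lie on the initial grid, so those experiments do not test this threshold.

### D.3 A Corrected Update

Replace $\ell_k(i)$ by $\ell_k(i)+\phi_k(i)$ in step 3, with $\phi_k$ given by (7). The correction depends only on $d$ and the current weights, and the same sum-product algorithm applies.

**Theorem 4.** *Assume A1–A4, now with $f=\lambda_Nf_0$, where $f_0$ is fixed, $K\ge1$ and $\lambda_N$ is bounded. Start from the equal grid, and suppose that every regime contains a full cell. If $\lambda_N^2\sqrt d\to\infty$, or equivalently $N\cdot\mathrm{KL}_j/\sqrt d\to\infty$, then the corrected iterates satisfy*

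$$\sup_{r\ge1}\;\mathbb E_{Q^r}\max_j\min_k|t_k/N-\tau_j|\xrightarrow{p}0.$$

**Proof:** Lemmas 1 and 2 hold uniformly for bounded $\lambda_N$. By Lemma 1(a) and (6), both $W_k(I)$ and the remainder in Lemma 2 are $\mathcal O_p(\sqrt d)$. Up to an additive constant, the corrected exponent is therefore

$$-d\lambda_N^2\{U_Q(t)+o_p(1)\},\qquad U_Q(t)=\frac1{2N}\sum_k\sum_{i\in I_k}\|f_0(i/N)-\bar f_{0,k}\|^2,$$

uniformly over all $Q$ and $t$. Here $\bar f_{0,k}$ is the $\gamma_k$-weighted average of $f_0$.

The functions $U_Q$ are uniformly bounded and uniformly Lipschitz in $t/N$. By (3) and compactness, balls of any fixed radius in $t/N$ have prior mass bounded below. Since $d\lambda_N^2\to\infty$, there is a single $\zeta=o_p(1)$ such that

$$e(Q):=\mathbb E_{Q'}U_Q\le\min_tU_Q(t)+\zeta\quad\text{for all }Q.\tag{14}$$

Assigning each regime to a cell that it contains shows that $\min U_{Q^0}=0$. Hence $e(Q^0)\le\zeta$.

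We next show that errors contract. Let $v_k$ be a value of $f_0$ nearest to $\bar f_{0,k}$. Call $i\in I_k$ *mislabeled* if $f_0(i/N)\ne v_k$. Distinct values of $f_0$ are a fixed distance apart, so the expected mislabeled fraction under $Q'$ is at most $Ce(Q)$. For every label that survives in $Q'$, the new weighted average is consequently within $Ce(Q)$ of $v_k$.

The labels deleted from $Q'$ cover an expected fraction of at most $M\rho<1/M$, whereas each regime has length at least $1/M$. If $e(Q)$ is small enough, some segmentation therefore has, in every regime, a correctly labeled observation with a surviving label. These labels increase strictly along the regimes, because adjacent values of $f_0$ differ. Assigning each regime entirely to its label gives $\min U_{Q'}\le Ce(Q)^2$.

By (14), $e(Q^{r+1})\le Ce(Q^r)^2+\zeta$ whenever $e(Q^r)$ is small enough. With probability tending to one, induction then gives $e(Q^r)\le2\zeta$ for all $r$.

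Finally, suppose that every $t_k$ is at distance at least $z$ from $\lfloor N\tau_j\rfloor$. Then at least $\min(z,\lfloor N/M\rfloor)$ observations are mislabeled. The expectation in the theorem is thus at most $C\zeta+1/N$. □

The order $\sqrt d$ is optimal. Cai & Ma (2013, Theorem 1 and its proof) show the following for $D,n\to\infty$ with $D/n$ bounded. For any $0<\alpha<\alpha'<1$, there is $b>0$ such that no level-$\alpha$ test of $\Sigma=\mathbf I$ from $n$ observations has asymptotic power $\alpha'$ against all $\Sigma$ with $\|\Sigma-\mathbf I\|_F=b\sqrt{D/n}$. For $n\asymp N$, these alternatives have $N\cdot\mathrm{KL}\asymp\sqrt d$. Such changes cannot be detected uniformly even when their location is known.

### D.4 Scope

The results do not cover equality at a threshold, dimensions with $D^4\gtrsim N$, or jumps of larger order than $\sqrt{d/N}$. Theorem 4 locates every true change, but it does not estimate their number.
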